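# Two Independence Statements Can Make the Order of a Likely Conclusion Doubly Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

In Buntine's propositional logic of plausible reasoning, a consequence of $n$ premises of likelihood $e$ has likelihood at least of order $e^n$, and the errors of defaults add. He proposed extending these results with knowledge about independence. This paper determines how much of them survives when that knowledge consists of exact independence statements between sets of atoms. With one statement the worst exponent is $2^{\Theta(n)}$. With a Bayesian network on $k$ sets of atoms it is $k^{(1/2+o(1))nk}$ as $n,k\to\infty$. Neither bound depends on the number of atoms. With two unconditional statements, a necessity and a possibility, a single likelihood over $4m$ atoms can have a consequence with exponent $d=2^{2^m-4}$, and a single default of error $\epsilon$ can have a consequence with error of order $\epsilon^{1/d}$. No set of statements over $N$ atoms gives an exponent above $2^{O(2^N)}$. The step from one statement to two also takes likelihood consequence from coNP to coNEXP-hard.

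## 1 INTRODUCTION

Plausible conclusions are less certain than their premises, and a reasoner needs to know by how much. Buntine (1991a; 1991b) answers this for a propositional logic of necessity, possibility, default and likelihood. Errors in defaults add, as in Adams (1975). A conclusion that follows from $n$ premises of likelihood $e<1/n$ has likelihood at least $(e/(1+e))^n$, so its *order*, the exponent of $e$, is at most $n$. In that range consistency does not depend on $e$, and both consistency and consequence reduce to satisfiability tests.

The logic draws few conclusions unless it is told what is irrelevant to what. Section 5.2 of (Buntine, 1991a) therefore calls for these results to be combined with symbolic independence statements, in the sense of (Pearl, 1988; Lauritzen et al., 1990). This paper shows how good any such combination can be. Table 1 summarises the results. Each order in its last three rows comes from an upper bound and a matching example.

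| Independence knowledge | Largest order of a consequence | Deciding consequence |
|---|---|---|
| none (Buntine, 1991a) | at most $n$ | satisfiability tests |
| one statement | $2^{\Theta(n)}$ | in coNP |
| Bayesian network with $k$ nodes | $k^{(1/2+o(1))nk}$ as $n,k\to\infty$ | in coNP for fixed $k$ |
| two or more statements | $2^{2^{\Theta(L)}}$ | coNEXP-hard |

Table 1: Likelihood reasoning with exact independence between sets of atoms. Necessities are allowed, $n$ counts likelihoods and possibilities, and $L$ is the length of the whole inference.

The main finding is the jump between one statement and two. An independence statement between sets of atoms abbreviates exponentially many equations, but this alone does not explain the jump. For one statement, or for a whole network, the order is bounded however large the sets are. Two statements can be made to tie together the cells of a single probability table, and the table then squares a number exponentially many times.

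Probabilistic logics with independence have been studied as optimisation problems (Cozman et al., 2008) and for their complexity. Ibeling et al. (2024) show that independence between events, together with equality of probabilities, makes satisfiability complete for the existential theory of the reals. Van der Zander et al. (2023) reach the succinct version of that theory with explicit products and summation operators. Makowski (2024), building on Li (2023), proves that implication between conditional independence statements over binary variables is coNEXP-hard when the number of statements is unrestricted. The hardness result here uses two statements and a propositional necessity. To my knowledge, the worst-case order of a consequence under independence has not been determined before, and the threshold at two statements is new.

Several tools are borrowed. Repeated squaring is a standard source of small numbers in polynomial systems. Replacing the probabilities in a network by their exponents comes from the theory of ranking functions (Spohn, 1988; Goldszmidt and Pearl, 1996). The example for networks uses the ill-conditioned matrices of Alon and Vũ (1997). The general upper bound is the usual argument for an effective Łojasiewicz inequality (Solernó, 1991).

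Section 2 fixes notation. Section 3 states the theorems and proves the upper bounds. Section 4 constructs the examples that prove the lower bounds, and Section 5 discusses what they mean for plausible reasoning.

## 2 NOTATION

There are $N$ propositional atoms. A *world* is a truth assignment to them, and $Pr$ is a probability distribution on worlds. A *block* is a set of atoms, often read as an integer in binary. The length of an expression is its number of occurrences of atoms and connectives. The four operators of (Buntine, 1991a) are read as follows, for propositions $A$ and $B$.

$\Box A$ (necessity): $Pr(A)=1$.

$\Diamond A$ (possibility): $Pr(A)>0$.

$A\Rightarrow_\epsilon B$ (default): $Pr(A\wedge\neg B)\le\epsilon\,Pr(A)$.

$A\approx\!\succ_e B$ (likelihood): $Pr(A\wedge B)\ge e\,Pr(A)$.

Two forms of independence knowledge are added.

A *statement* $X\perp Y\mid Z$, for disjoint blocks, says that $Pr(x,y,z)Pr(z)=Pr(x,z)Pr(y,z)$ for all values $x,y,z$. It is *unconditional*, and written $X\perp Y$, if $Z$ is empty.

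A *network* is a directed acyclic graph whose nodes are blocks that partition the atoms. It says that $Pr$ is a product of conditional distributions, one for each node given its parents. These distributions are left unspecified.

A network is equivalent to a list of statements (Pearl, 1988). Conversely, a single statement $X\perp Y\mid Z$ is a network with at most four nodes: $Z$ is the parent of $X$ and of $Y$, and all three are parents of the block of remaining atoms.

## 3 THEORY

This section defines the order of a consequence, states the results, and proves the upper bounds.

### 3.1 SEMANTICS

The premises consist of some independence knowledge and a sentence
$$\Box U\ \wedge\ \bigwedge_l\Diamond V_l\ \wedge\ \bigwedge_i (A_i\approx\!\succ_e B_i),$$
where $0<e<1$. The total number of possibilities and likelihoods is $n$. A *model at $e$* is a distribution satisfying the premises with that value of $e$.

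**Definition 1** *The exact propagation function of a conclusion $C\approx\!\succ B$ is*
$$f(e)=\inf\{Pr(B|C): Pr\text{ is a model at }e\text{ and }Pr(C)>0\},$$
*with $\inf\emptyset=1$. The conclusion is a likelihood consequence if $f(e)>0$ for every $e$. Its order is then $\limsup_{e\to0}\log f(e)/\log e$.*

Thus $f$ is the best error propagation function that a sound method could report. The order is a lower bound on the superscript that Buntine's qualitative logic must attach to the conclusion.

**Definition 2** *Suppose the likelihoods in the premises are replaced by defaults $A_i\Rightarrow_\epsilon B_i$. The exact error $\delta(\epsilon)$ of a conclusion $C\Rightarrow B$ is the supremum of $Pr(\neg B|C)$ over models with $Pr(C)>0$, with $\sup\emptyset=0$. The conclusion is a default consequence if $\delta(\epsilon)\to0$ as $\epsilon\to0$.*

### 3.2 THEOREMS

The first theorem covers networks, and so covers a single statement.

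**Theorem 1** *Let the independence knowledge be a network with $k$ nodes, and put $D=(2k+1)^{((n+1)k+1)/2}$.*

1. *Every likelihood consequence has $f(e)\ge4^{-N}(4^{-N}e)^D$ for all $e$. Its order is therefore at most $D$, and at most $3^{4n+5}$ in the case of one statement.*

2. *For fixed $k$, and in particular for one statement, deciding likelihood consequence is in coNP.*

3. *For every even $n\ge2$, some consequence of $n$ likelihoods and one statement, over $\lceil\log_2n\rceil+1$ atoms, has order $2^{n/2+1}-2$.*

4. *There are numbers $\lambda_k=k^{(1/2+o(1))k}$ such that, for all $n\ge2$ and $k\ge3$, some consequence of $n$ likelihoods and a network with $k$ nodes and no edges has order at least $\lambda_k^{\,n-1}$.*

By parts 1 and 4, the logarithm of the largest order is asymptotic to $\frac12nk\log k$ as $n,k\to\infty$. With two statements there is no bound in terms of $n$.

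**Theorem 2** *Let $m\ge3$ and $d=2^{2^m-4}$. Let $X,Y,X',Y'$ be disjoint blocks of $m$ atoms each, and let the independence knowledge be $X\perp Y$ and $X'\perp Y'$. There are propositions $U,U^*,V,E,F$ of length $O(m)$ over these $4m$ atoms with the following properties.*

1. *From $\Box U\wedge\Diamond V\wedge(true\approx\!\succ_eE)$, the conclusion $true\approx\!\succ F$ is a likelihood consequence of order $d$. For $e\le1/36$,*
$$e^d\le f(e)\le(9e)^d.$$

2. *From $\Box U\wedge\Diamond V\wedge(true\Rightarrow_\epsilon\neg F)$, the conclusion $true\Rightarrow\neg E$ is a default consequence. For $0<\epsilon\le4^{-d}$,*
$$\epsilon^{1/d}/9\le\delta(\epsilon)\le\epsilon^{1/d}.$$

3. *The premises $\Box U^*\wedge\Diamond V\wedge(true\approx\!\succ_eF)$ have a model if $e\le4^{-d}/9$, and none if $e>4^{-d}$.*

The three parts show that three of Buntine's guarantees fail: the bound $n$ on the order, the linear growth of default error, and the threshold $1/n$ below which consistency does not depend on the numbers. The next theorem concerns his algorithms.

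**Theorem 3** *For premises with two unconditional statements, one necessity, one possibility and one likelihood, it is NEXP-hard to decide whether there is a model at some $e>0$. Deciding likelihood consequence from such premises is coNEXP-hard.*

The last theorem shows that further statements cannot add another exponential.

**Theorem 4** *There is an absolute constant $c$ such that the following holds with $D_N=2^{c2^N}$, for any premises over $N$ atoms with any number of independence statements. Every likelihood consequence has order at most $D_N$, and every default consequence has $\delta(\epsilon)=O(\epsilon^{1/D_N})$ as $\epsilon\to0$.*

Theorems 2 and 4 give the order in the last row of Table 1. As a function of $N$ alone, the bound on the order in Theorem 4 is optimal up to the value of $c$: take $n=2^{N-1}$ in part 3 of Theorem 1.

### 3.3 UPPER BOUNDS

**Proof of Theorem 1, parts 1 and 2.** An *entry* of the network is a node together with values for it and its parents. Entries that differ only in the value of the node form a *row*. Each world uses $k$ entries, one for each node. A distribution satisfies the network exactly when it is obtained by placing a probability vector on each row and multiplying the numbers on the entries that each world uses.

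The tables may be exponentially large. The idea is that only the entries used by a few worlds matter. Make the following choices:

- one *leading* entry in each row;
- a subset $I$ of the likelihoods;
- *witness* worlds, namely $w_0\models C$, one $w_i\models A_i\wedge B_i$ for each $i\in I$, and one world satisfying each $V_l$.

Call an entry *free* if a witness uses it and it is not leading. There are at most $(n+1)k$ free entries. Let $S$ be the set of worlds that use only leading and free entries, so that $S$ contains the witnesses. The choices form a *skeleton* if every world of $S$ satisfies $U$ and satisfies $\neg A_i$ for all $i\notin I$.

For a vector $a$ indexed by the free entries, let $\kappa_a(w)$ be the sum of $a$ over the free entries used by $w$. The *program* of a skeleton is to maximise $t$ subject to $a\ge0$ and
$$\begin{aligned}\kappa_a(w_i)-\kappa_a(w)&\le1&&(i\in I,\ w\in S,\ w\models A_i),\\ t+\kappa_a(w_0)-\kappa_a(w)&\le0&&(w\in S,\ w\models C\wedge B).\end{aligned}$$
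It is feasible, since $a=0$, $t=0$ is a solution.

*Step 1: a bounded program has value at most $D$.* A bounded program has at least one constraint on $t$. Since also $a\ge0$, its feasible region contains no line, so the optimum is attained at a vertex. The vertex solves a nonsingular integer system in $r\le(n+1)k+1$ variables. By Cramer's rule, $t$ is a ratio of two determinants, and the denominator is a nonzero integer. In the numerator the column of $t$ is replaced by the right-hand side. Each row of that matrix has at most $2k+1$ nonzero coefficients, all $\pm1$. Hadamard's inequality gives $t\le(2k+1)^{r/2}\le D$.

*Step 2: if some skeleton has an unbounded program, then $f(4^{-N})=0$.* An unbounded linear program has a recession direction along which the objective increases. So there is a vector $a\ge0$ with
$$\kappa_a(w_i)\le\kappa_a(w)\quad(i\in I,\ w\in S,\ w\models A_i),$$
$$\kappa_a(w)\ge\kappa_a(w_0)+1\quad(w\in S,\ w\models C\wedge B).$$
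Let $0<\eta<1$. Give each leading entry weight 1, each free entry $\theta$ weight $\eta^{a_\theta}$, and all other entries weight 0. Then normalise each row. For a node with $N_j$ atoms, the row sums before normalising lie between 1 and $2^{N_j}$. The resulting distribution therefore has support $S$ and satisfies
$$2^{-N}\eta^{\kappa_a(w)}\le Pr(w)\le\eta^{\kappa_a(w)}\qquad(w\in S).\tag{1}$$
The necessity, the possibilities and the likelihoods outside $I$ hold by the definition of a skeleton. For $i\in I$,
$$Pr(A_i)\le2^N\eta^{\kappa_a(w_i)}\le4^NPr(A_i\wedge B_i).$$
So $Pr$ is a model at $4^{-N}$, and $Pr(C)\ge Pr(w_0)>0$. But
$$Pr(C\wedge B)\le2^N\eta^{\kappa_a(w_0)+1}\le4^N\eta\,Pr(C),$$
and $\eta$ can be arbitrarily small.

*Step 3: if every skeleton has a bounded program, then $f(e)\ge4^{-N}(4^{-N}e)^D$.* Let $Pr$ be a model at $e$ with $Pr(C)>0$, and fix a factorisation of it. Let a largest entry in each row be leading, and put $I=\{i:Pr(A_i)>0\}$. As witnesses take most probable worlds of $C$, of each $A_i\wedge B_i$ with $i\in I$, and of each $V_l$. All leading and free entries are positive, so every world of $S$ has positive probability. These choices therefore form a skeleton.

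Put $\eta=4^{-N}e$, and define $a\ge0$ by writing the number on each free entry $\theta$ as $\eta^{a_\theta}$. A leading entry of a node with $N_j$ atoms lies between $2^{-N_j}$ and 1, so (1) holds again. For $i\in I$ and $w\in S$ with $w\models A_i$,
$$\eta^{\kappa_a(w_i)}\ge Pr(w_i)\ge2^{-N}e\,Pr(A_i)\ge2^{-N}e\,Pr(w)\ge\eta^{1+\kappa_a(w)}.$$
Thus $a$ satisfies the first family of constraints. By Step 1, some $w\in S$ with $w\models C\wedge B$ has $\kappa_a(w)\le\kappa_a(w_0)+D$. Hence
$$Pr(C\wedge B)\ge Pr(w)\ge2^{-N}\eta^DPr(w_0)\ge4^{-N}\eta^DPr(C).$$

Steps 2 and 3 prove part 1. For one statement, $k\le4$ gives $D\le3^{4n+5}$.

They also show that consequence fails exactly when some skeleton has an unbounded program. Each row has at most $n+2$ leading or free entries, so $|S|\le(n+2)^k$. A nondeterministic machine can guess $I$ and the witnesses, and then list $S$ node by node in topological order, guessing a leading entry for each row it meets. The other rows have no effect. It then checks the skeleton conditions and tests the program for unboundedness. For fixed $k$ this takes polynomial time, which proves part 2. ∎

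**Proof of Theorem 4.** We use the following result of Basu, Pollack and Roy (1996). Suppose a subset of $\mathbb R^{K+2}$ is defined by a Boolean combination of sign conditions on polynomials of degree at most 2. Then its projection to $\mathbb R^2$ is defined in the same way by finitely many polynomials of degree $2^{O(K)}$. This degree bound does not depend on the number of original polynomials.

Apply this to the set of pairs $(e,y)$ for which some model at $e$ has $Pr(C)>0$ and $Pr(C\wedge B)=y\,Pr(C)$. The $K=2^N$ eliminated variables are the probabilities of the worlds. We obtain a description of the set by finitely many nonzero polynomials of degree at most $D_N$. Whenever the fibre over $e$ is nonempty, one of them vanishes at $(e,f(e))$. Otherwise membership in the set would be constant near that point, which is impossible at the infimum of a fibre. When the fibre is empty, $f(e)=1$.

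Write any one of these polynomials as
$$Q(x,y)=y^j\bigl(c_0(x)+c_1(x)y+c_2(x)y^2+\cdots\bigr),\qquad c_0\not\equiv0.$$
At a zero with $0<y\le1$ we have $|c_0(x)|\le y\sum_{l\ge1}|c_l(x)|$. Since $c_0$ has degree at most $D_N$, there is a $\gamma>0$ such that every such zero with $0<x<\gamma$ satisfies $y\ge\gamma x^{D_N}$. Taking the least $\gamma$ over the polynomials, and decreasing it to 1 if necessary, gives $f(e)\ge\gamma e^{D_N}$ for small $e$.

For defaults, the same argument places $(\delta(\epsilon),\epsilon)$ on one of finitely many curves of degree at most $D_N$ whenever $\delta(\epsilon)>0$. Since $\delta(\epsilon)\to0$, it follows that $\epsilon\ge\gamma\,\delta(\epsilon)^{D_N}$ for small $\epsilon$. ∎

## 4 EXAMPLES

Four constructions prove the lower bounds. The first two complete Theorem 1, and the others prove Theorems 2 and 3.

### 4.1 ONE STATEMENT

Let $n=2T$. Take atoms $a$ and $b$, a block $Z$ of $\lceil\log_2T\rceil$ atoms with $T$ of its values labelled $1,\dots,T$, and the statement $a\perp b\mid Z$. Write $G_t,L_t,R_t,O_t$ for the four worlds with $Z=t$ in which $(a,b)$ is $(1,1),(1,0),(0,1),(0,0)$ respectively. Put $G_0=true$. The likelihoods are
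$$G_{t-1}\vee L_t\approx\!\succ_eL_t,\qquad G_{t-1}\vee R_t\approx\!\succ_eR_t\qquad(1\le t\le T),$$
and the conclusion is $true\approx\!\succ G_T$.

In any model,
$$Pr(G_t)\ge Pr(G_t)Pr(O_t)=Pr(L_t)Pr(R_t)\ge e^2Pr(G_{t-1})^2.$$
So $Pr(G_t)\ge e^{d_t}$, where $d_t=2^{t+1}-2$.

Conversely, let $0<\eta<1$. Give $O_t$ weight 1, give $L_t$ and $R_t$ weight $\eta^{d_t/2}$, and give $G_t$ weight $\eta^{d_t}$. Give any other world weight 0, and normalise. The statement holds, the total weight lies between 1 and $4T$, and $d_t/2=d_{t-1}+1$. This is therefore a model at $e=\eta/(4T)$, and it has $Pr(G_T)\le(4Te)^{d_T}$. The order is $d_T$, which proves part 3 of Theorem 1. ∎

### 4.2 MUTUALLY INDEPENDENT BLOCKS

In the previous example, two likelihoods doubled the order. With $k$ blocks, one likelihood can multiply it by about $k^{k/2}$.

Alon and Vũ (1997) prove that the largest absolute value $\chi(r)$ of an entry in the inverse of an invertible $r\times r$ zero-one matrix is $r^{(1/2+o(1))r}$. Let $H$ attain it, with $r=k-2$. Then $H^{-1}$ has a *positive* entry of size at least $\chi(r)/r$. Indeed, suppose $(H^{-1})_{jl}=-\chi(r)$, and take a row of $H$ with a 1 in position $j$. Its product with column $l$ of $H^{-1}$ is 0 or 1, so that column contains such a positive entry.

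Permute the rows and columns of $H$ so that this entry is $(H^{-1})_{11}$, and call it $\lambda=\lambda_k$. Put $h=k-1$ and define the $h\times h$ matrix
$$G=\begin{pmatrix}H&0\\1\cdots1&1\end{pmatrix}.$$
Then $G$ is invertible and $(G^{-1})_{11}=\lambda$. Regard its rows as subsets $v_1,\dots,v_h$ of $\{1,\dots,h\}$, so that $v_h$ is the whole set. Write $\bar v$ for the complement of $v$.

Let $T=n-1$. The network has $k$ blocks $J_0,J_1,W_2,\dots,W_h$ and no edges. Each block is large enough to take the values $0,\dots,T$. At *stage* $t$, for $1\le t\le T$, coordinate 1 means the block $J_{t\bmod2}$, and coordinate $j\ge2$ means $W_j$. Define the following worlds.

- In $o$, every block is 0.
- In $[t,v]$, the stage-$t$ coordinates in $v$ have value $t$, and all other blocks are 0.
- The world $y_t$ is $[t,\bar v_1]$ with $J_{(t-1)\bmod2}$ set to $t-1$.

The $n$ likelihoods are
$$o\vee\bigvee_{t,l}[t,v_l]\ \approx\!\succ_e\ o,$$
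$$[t,v_h]\vee y_t\vee\bigvee_{l\ge2}[t,\bar v_l]\ \approx\!\succ_e\ [t,v_h]\qquad(1\le t\le T).$$
The conclusion is $o\vee[T,\{1\}]\approx\!\succ[T,\{1\}]$.

*The conclusion is a consequence.* If $Pr(o)=0$, its conditional probability is 1 whenever it is defined. So suppose $Pr(o)>0$. Let $u_{t,j}$ be the probability that coordinate $j$ of stage $t$ has value $t$, divided by the probability that it has value 0. Put $u_{0,1}=1$ and $u_t(v)=\prod_{j\in v}u_{t,j}$. By independence,
$$Pr([t,v])=Pr(o)\,u_t(v),\qquad Pr(y_t)=Pr(o)\,u_t(\bar v_1)\,u_{t-1,1}.$$
Since $[t,\bar v_h]=o$, the likelihood for stage $t$ gives $u_t(v_h)\ge e$. Hence every $u_{t,j}$ is positive. Using $u_t(v_h)=u_t(v)u_t(\bar v)$, the likelihoods now give
$$e\,u_{t-1,1}\le u_t(v_1)\le1/e,\qquad e\le u_t(v_l)\le1/e\quad(l\ge2).$$
The vector $(\log u_t(v_l))_l$ is $G$ times the vector $(\log u_{t,j})_j$. As $G$ is invertible, induction on $t$ bounds every $|\log u_{t,j}|$ by a number that depends only on $G$, $t$ and $e$. The conditional probability of the conclusion is $u_{T,1}/(1+u_{T,1})$, so $f(e)>0$.

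*Its order is at least $\lambda^T$.* Let $g$ be the first column of $G^{-1}$, and let $0<\eta<1$. Choose the distributions of the blocks so that
$$u_{t,j}=\eta^{\lambda^{t-1}g_j}.$$
This is possible because different pairs $(t,j)$ refer to different pairs of a block and a nonzero value. Then $u_t(v_1)=\eta^{\lambda^{t-1}}$, $u_t(v_l)=1$ for $l\ge2$, and $u_{t,1}=\eta^{\lambda^t}$ for $t\ge1$.

The consequent of each likelihood has probability $Pr(o)$. Every world in an antecedent has probability at most $Pr(o)$, except for $y_1$, which has probability $Pr(o)/\eta$. So this is a model at $e=\eta/(1+hT)$. In it the conclusion has conditional probability at most $\eta^{\lambda^T}$. This proves part 4 of Theorem 1. ∎

For $n=2$ each block can be a single atom. Two likelihoods about $k$ independent atoms can thus have a consequence of order at least $k^{(1/2-o(1))k}$.

### 4.3 THE RELABELLED TABLE

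Both examples so far need new likelihoods for each stage. The following lemma removes that need. Read $X,Y,X',Y'$ as integers from 0 to $M-1$, where $M=2^m$. Call a pair of such integers a *cell*, and write $p$ and $p'$ for the distributions of $(X,Y)$ and $(X',Y')$ on cells. Let $V$ be the proposition $(X,Y)=(0,0)$.

**Lemma 5** *Suppose that $X\perp Y$, $X'\perp Y'$ and $\Diamond V$ hold. Suppose also that, with probability one, $(X',Y')=(X,Y)$ whenever either pair has a coordinate equal to 0. Then $p=p'$.*

**Proof.** The tables $p$ and $p'$ agree on row 0 and column 0, and $p(0,0)>0$. Independence gives $p(i,j)=p(i,0)p(0,j)/p(0,0)$, and the same identity for $p'$. ∎

So if $(X',Y')$ is obtained from $(X,Y)$ by permuting the cells outside row 0 and column 0, then $p$ must be constant on each cycle of the permutation.

**Proof of Theorem 2.** Let $\pi$ be the permutation of cells with the disjoint cycles
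$$(i,i)\ \mapsto\ (i+1,1)\ \mapsto\ (1,i+1)\ \mapsto\ (i,i)\qquad(2\le i\le M-2),$$
and with every other cell fixed. Let $U$ say that $(X',Y')=\pi(X,Y)$. Let $E$ say that $X=Y=2$, and let $F$ say that $X=Y=M-2$.

The proposition $U$ is a Boolean combination of a bounded number of tests. Each test says that a block equals a constant, equals another block, or is the successor of another block. Each has length $O(m)$. For the successor test, $j=i+1\bmod M$ holds exactly when the lowest bits differ and, for each $l$, the bits in position $l+1$ differ if and only if $i_l=1$ and $j_l=0$.

In any distribution satisfying $\Box U$, $\Diamond V$ and the two statements, Lemma 5 gives $p(i,i)=p(i+1,1)=p(1,i+1)$. By independence,
$$p(i+1,i+1)\,p(1,1)=p(i+1,1)\,p(1,i+1)=p(i,i)^2\qquad(2\le i\le M-2).\tag{2}$$
Since $p(1,1)\le1$, applying (2) for $i=2,\dots,M-3$ gives
$$Pr(F)\ge Pr(E)^d.\tag{3}$$
This proves $f(e)\ge e^d$ and $\delta(\epsilon)\le\epsilon^{1/d}$ for all $e$ and $\epsilon$. In particular, both conclusions are consequences.

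For the opposite bounds, let $0<s\le1/2$. Put $u_0=u_1=1$, and put $u_i=s^{2^{i-2}}$ for $2\le i\le M-1$. The sum $\sigma$ of these numbers lies between 1 and 3. Let $p(i,j)=u_iu_j/\sigma^2$ and $(X',Y')=\pi(X,Y)$. Since $u_i^2=u_{i+1}u_1$ for $2\le i\le M-2$, the table $p$ is invariant under $\pi$. Hence $p'=p$, and both statements hold, as do $\Box U$ and $\Diamond V$. Moreover,
$$Pr(E)\ge s^2/9,\qquad s^{2d}/9\le Pr(F)\le s^{2d}.\tag{4}$$
Taking $s^2=9e$ proves part 1, and taking $s^2=\epsilon^{1/d}$ proves part 2.

For part 3, let $U^*$ agree with $U$ except on three cells that $\pi$ fixes. If $(X,Y)$ is $(1,2)$ or $(2,1)$, then $(X',Y')$ must be $(1,1)$. If $(X,Y)$ is $(1,1)$, then $(X',Y')$ must be $(1,2)$ or $(2,1)$. Lemma 5 and equation (2) still apply, and in addition
$$p(1,1)=p'(1,1)=p(1,2)+p(2,1).$$
If $p(1,1)=0$, then (2) with $i=M-2$ gives $Pr(F)=0$. Otherwise
$$\frac{p(2,2)}{p(1,1)}=\frac{p(1,2)\,p(2,1)}{p(1,1)^2}\le\frac14.$$
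By (2), the ratio $p(i,i)/p(1,1)$ is squared each time $i$ increases by one. So $Pr(F)\le4^{-d}$ in either case.

Finally, take the table above with $s=1/2$, and let a fair coin choose the image of $(1,1)$. Since $p(1,2)=p(2,1)=p(1,1)/2$, we again have $p'=p$. By (4), this is a model at $e=4^{-d}/9$. ∎

The effect is large even for small $m$. With 16 atoms, $d=4096$, and a default with error $10^{-2000}$ leaves an error of at least $1/36$ in its consequence. With 32 atoms, $d=2^{252}$.

### 4.4 COLOURING A LARGE GRAPH

**Proof of Theorem 3.** It is NEXP-hard to decide whether a graph on the vertices $0,\dots,2^r-1$ is 3-colourable, when adjacency is given by a Boolean circuit (Papadimitriou and Yannakakis, 1986). Take blocks $X,Y,X',Y'$ of $r+2$ atoms each. Read a value as a pair $(v,c)$, where $v$ is a vertex and $c\in\{0,1,2,3\}$. The value 0 is the pair $(0,0)$, and the colours are 1, 2 and 3. Let $S_v$ consist of the three cells $((v,c),(v,c))$ with $c\ne0$. The necessity says three things.

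1. If $(X,Y)\in S_v$, then $(X',Y')\in S_{v+1\bmod2^r}$.
2. If $(X,Y)$ lies in no $S_v$, then $(X',Y')=(X,Y)$.
3. $(X,Y)$ is not of the form $((v,c),(v',c))$ with $c\ne0$ and $v$ adjacent to $v'$.

With one extra atom for each gate of the circuit, this is a proposition of polynomial length. The other premises are $X\perp Y$, $X'\perp Y'$, $\Diamond V$ and $true\approx\!\succ_e((X,Y)\in S_0)$.

Suppose there is a model. By Lemma 5, $p(S_{v+1})=p'(S_{v+1})=p(S_v)$, so every $S_v$ has positive probability. For each $v$, choose a colour $c_v$ whose cell in $S_v$ has positive probability. By independence, every cell $((v,c_v),(v',c_{v'}))$ has positive probability. Condition 3 then shows that the colouring is proper.

Conversely, suppose $(c_v)$ is a proper colouring. Let $X$ and $Y$ be independent and uniform on the set consisting of 0 and the pairs $(v,c_v)$. Obtain $(X',Y')$ by cyclically shifting the cells $((v,c_v),(v,c_v))$ and fixing all others, and give the gate atoms their computed values. This is a model at $e=(2^r+1)^{-2}$.

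So there is a model at some $e>0$ exactly when the graph is 3-colourable. The conclusion $true\approx\!\succ false$ is a likelihood consequence exactly when there is no such model. ∎

## 5 CONCLUSION

The results bear on three themes of (Buntine, 1991a): the duality of default and likelihood, the combination of reasoning forms, and the safety of qualitative reasoning.

### 5.1 DUALITY

Without independence, default errors add while likelihoods multiply, which makes defaults the safer form of reasoning. With two statements this advantage disappears in the worst case. Parts 1 and 2 of Theorem 2 are inequality (3) read in its two directions, and the same number $d$ governs both.

### 5.2 COMBINING REASONING FORMS

For likelihoods and a network with a fixed number of nodes, the combination that Buntine asked for exists. Theorem 1 gives an explicit propagation function, and membership in coNP means that consequence reduces to one satisfiability test of polynomial size. For two arbitrary statements, Theorem 3 rules out any polynomial-time algorithm that makes satisfiability tests, unless $\mathrm{NEXP}=\mathrm{P}^{\mathrm{NP}}$. Each statement in that theorem is by itself a network with three nodes, so the difficulty already arises when two such networks are combined with a necessity.

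### 5.3 APPROXIMATION

A qualitative system accepts an inference because it is correct in the limit. Theorem 2 shows that, with two independence statements, a default error may have to be triply exponentially small in the length of the premises before that limit is a useful guide.

Two questions remain. With two statements and one likelihood, $\log_2\log_2$ of the largest order lies between $N/4-O(1)$ and $N+O(1)$, and its leading constant is not determined here. Also, Theorem 2 uses a necessity to give some worlds probability zero. Whether short premises can have doubly exponential order over strictly positive distributions is left open.
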